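# Sparse Differential Coding Attains the Counting Limit of Spike Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential coding converts Artificial Neural Networks (ANNs) to Spiking Neural Networks (SNNs) by giving a spike at time-step $t$ the weight $1/t$. With fixed thresholds, its neuron has worst-case error $\Omega(1/T)$ after $T$ time-steps. This article asks how much can be gained by changing the firing rule, when the input is static, the deadline $T$ is known, and at most $k$ spikes are allowed. For $(\log T)^{\omega(1)}\le k\le T^{o(1)}$, we prove that the optimal worst-case error on $[-1,1]$ is $T^{-(1+o(1))k}$. No decoder has a better leading exponent, and two spike values suffice. The same error is attainable for every fixed locally Lipschitz feedforward network on bounded inputs. For $k=\lfloor T^\alpha\rfloor$ with fixed $0<\alpha<1/2$, the optimal error is $(T/k)^{-(1+o(1))k}$ for all but a vanishing fraction of activations. The results are asymptotic, and the firing rules use high-precision arithmetic.

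## 1. Introduction

An SNN pays for precision with time-steps, which determine latency, and with spikes, which determine synaptic energy. A coding scheme for ANN-to-SNN conversion should therefore be judged by its precision when both are limited.

Huang et al. (2025) introduced differential coding, in which a spike $x[t]$ corrects the encoded activation by $x[t]/t$. They illustrate at $T=3$ that this code represents values more finely than rate coding. However, at fixed thresholds their neuron has worst-case error at least of order $1/T$. In contrast, $k$ spikes can be placed in $\binom Tk$ ways, so counting leaves room for an error near $(T/k)^{-k}$. Reaching this limit requires sparse harmonic sums to leave no large gaps, at a scale far below the smallest weight $1/T$.

In this article, we show that the limit is reached to leading order in the exponent. We call a budget $k=k(T)$ **sparse** if, as $T\to\infty$,
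$$\frac{\log k}{\log\log T}\to\infty\qquad\text{and}\qquad\frac{\log k}{\log T}\to0 .$$
For static inputs and a known deadline, the contributions are the following.

- For sparse budgets, the optimal worst-case error on $[-1,1]$ is $T^{-(1+o(1))k}$. Each spike thus carries $(1+o(1))\log_2T$ bits of precision.
- For sparse budgets, the smallest nonzero modulus of a signed sum of at most $k$ distinct unit fractions with denominators at most $T$ is $T^{-(1-o(1))k}$. This doubles the exponent given by the pigeonhole principle.
- For $k=\lfloor T^\alpha\rfloor$ with $0<\alpha<1/2$, the counting limit is attained for most activations.
- For sparse budgets, the error bound extends to fixed locally Lipschitz feedforward networks on bounded inputs.

## 2. Related Works

### 2.1. Coding Schemes for Conversion

Rate coding (Cao et al., 2015) ignores spike times, while phase coding (Kim et al., 2018) weights them by powers of two. Differential coding has been taken up in continuous control (Xu et al., 2026) and in vision-language-action models (Wang et al., 2026). Bounding a neuron's information by counting spike patterns goes back to MacKay & McCulloch (1952).

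### 2.2. Sums of Unit Fractions

When all $T$ terms are used, Bettin et al. (2018) approximate any fixed real by $\sum_{t\le T}\pm1/t$ to within $\exp(-c\log^2T)$. Gambini et al. (2020), crediting Benatar and Nishry, obtain sums of size at most $\exp(-T^{1/3-o(1)})$, and Klurman et al. (2026) extend the method to dense sets. Croot (1999) and Liu & Sawhney (2024) construct exact representations with many terms. At the other extreme, every $a/b\in(0,1)$ is a sum of $O(\log\log b)$ distinct unit fractions if large denominators are allowed (OpenAI, 2026; Bloom & van Doorn, 2026).

The closest result we know that limits both resources is Proposition 8 of Martin (2000, arXiv numbering). For large $y$, it treats rationals in $(1/\log y,1)$ whose denominators have no prime-power factor above $y$. It writes each of them with $(2+o(1))y/\log y$ distinct unit fractions, with denominators at most $2y^4$. This gives error $k^{-(1/2+o(1))k}$ for $k$ up to about $T^{1/4}$.

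We take from Croot and Martin the strategy of cancelling primes from a denominator. The new ingredient makes almost the whole of each spike time take part in the cancellation.

## 3. Preliminaries

### 3.1. Multi-Threshold Neuron and Differential Coding

A multi-threshold neuron with base threshold $\theta>0$ and $2n$ thresholds outputs
$$x[t]\in\{0\}\cup\{\pm2^{-i}\theta:0\le i<n\}.$$
A nonzero output is a spike. Differential coding (Huang et al., 2025, Definition 4.1) assigns to this train the value
$$r[T]=\sum_{t=1}^T\frac{x[t]}t.\tag{1}$$
On a static input $a$, the potential of their neuron equals $ta$ until its first spike. It therefore stays silent through time $T$ if $|a|<2^{1-n}\theta/T$, which gives the $\Omega(1/T)$ error mentioned above.

Let $\operatorname{err}_{T,k}(a)$ be the minimum of $|a-r[T]|$ over trains with at most $k$ spikes, and put
$$E(T,k)=\max_{|a|\le1}\operatorname{err}_{T,k}(a).$$
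Logarithms are natural, and $\varphi$ is Euler's function.

### 3.2. The Counting Limit

For $1\le k\le T$ there are $\sum_{j\le k}\binom Tj(2n)^j\le(2enT/k)^k$ trains. Hence
$$\operatorname{meas}\{a:\operatorname{err}_{T,k}(a)\le\delta\}\le2\delta\Big(\frac{2enT}k\Big)^k,\qquad E(T,k)\ge\Big(\frac{2enT}k\Big)^{-k}.\tag{2}$$
These standard bounds hold for every $\theta$, and for any decoder in place of (1).

## 4. Method

We first state the worst-case result and describe the residue matching method that achieves it. We then treat larger budgets and whole networks.

### 4.1. Optimal Precision for Every Activation

Write
$$\Delta=\frac{\log k}{\log T}+\frac{\log\log T}{\log k}.$$

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. Let $T\ge16$ and $k\ge2$ be integers with $\varepsilon:=C\Delta\le1/2$. For every $a\in[T^{-1+\varepsilon},1]$ there is a set $S\subseteq\{1,\dots,T\}$ with $|S|\le k-1$ and*
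$$0<a-\sum_{t\in S}\frac1t\le T^{-(1-\varepsilon)k}.$$

Appendix D contains the proof. Only positive spikes are used, so these static activations need no negative threshold.

**Corollary 4.2.** *Let $k$ be sparse and $\theta=1$.*

1. *For any $1\le n\le T^{o(1)}$, we have $E(T,k)=T^{-(1+o(1))k}$.*
2. *For $n=1$, the least nonzero value of $|r[T]|$ with at most $k$ spikes is $T^{-(1-o(1))k}$.*

*Proof.* Here $\varepsilon\to0$. Theorem 4.1 covers $a\in[1/2,1]$. For $a\in[0,1/2)$, apply it to $a+1/2$ and add a negative spike at $t=2$. If $2\in S$, the two spikes cancel. Negative $a$ follow by symmetry, and (2) gives the lower bound in part 1.

For $a=0$ this construction gives a nonzero sum, because the error in Theorem 4.1 is strictly positive. Conversely, a nonzero sum has denominator at most $T^k$, so its modulus is at least $T^{-k}$. ∎

### 4.2. Residue Matching Method

We round $a$ to a fraction $A/Q$ and use spikes to cancel the prime factors of $Q$. A spike at time $Dm$ cancels a factor $D$ only if $m$ lies in one particular class modulo $D$. If $D$ is prescribed and every class must be available, this forces $D\le\sqrt T$ and loses half of the exponent. We instead let the residues select $D$, and randomize $A$ so that a suitable $D=T^{1-o(1)}$ exists.

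Set
$$L=\log T,\quad B=\lceil L\rceil,\quad w=\Big\lfloor\frac k{B+200}\Big\rfloor,\quad v=\Big\lfloor\frac w{L^2}\Big\rfloor,\quad P=kL^2,$$
$$N=\Big\lfloor\frac L{\log 2P}\Big\rfloor,\quad s=\Big\lceil\frac{6N\log L}{\log v}\Big\rceil+3,\quad u=N-s-60 .$$
In this subsection and Appendices A, B and D, implied constants are absolute. We assume that $\Delta$ is below a small absolute constant, which is ensured by taking $C$ large. Then $L^{1/\Delta}\le k\le T^\Delta$, and $T$ is large because $\Delta\ge2\sqrt{(\log L)/L}$.

Both $\log v$ and $\log2P$ equal $(1+O(\Delta))\log k$. Hence $1/N=O(\Delta)$ and $s+60=O(\Delta N)$. We obtain $2\le u\le N\le L$ and
$$v\ge\frac k{2L^3}\ge P^{0.99},\qquad1+\frac{2P}v\le L^6,\qquad v^{s-3}\ge L^{6u},\qquad P^u\ge T^{1-O(\Delta)}.\tag{3}$$

By the prime number theorem, $(P,2P]$ contains at least $P/(2\log P)\ge kL\ge Buw$ primes. Arrange $Buw$ of them into $B$ *blocks*, each with $u$ *rows* of $w$ primes, and let $Q$ be their product. Since $sv\le w/L\le\pi(w)$, we can also fix disjoint sets $H_1,\dots,H_s$, each of $v$ primes not exceeding $w$.

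For a rational $y$ whose reduced denominator is not divisible by $p^2$, put $\operatorname{res}_p(y)=py\bmod p$. This map is additive. It vanishes exactly when $p$ does not divide the reduced denominator.

**Definition 4.3.** Given disjoint rows $W_1,\dots,W_u$ of primes in $(P,2P]$, a *candidate* $\gamma$ is a choice of $p_i\in W_i$ for $i\le u$, of $\ell_i\in H_i$ for $i\le s$, and of $b_1,\dots,b_{60}\in\{1,\dots,w\}$. Put
$$D=p_1\cdots p_u,\qquad m=\ell_1\cdots\ell_s\,b_1\cdots b_{60},\qquad t=Dm .$$
Then $P^u\le t\le(2P)^N\le T$. The candidate *fits* a residue vector $c=(c_p)$ if
$$c_p=\operatorname{res}_p(1/t)=(t/p)^{-1}\bmod p\qquad\text{for every }p\mid D .$$

**Lemma 4.4.** *Let the rows have a common size $z\ge v$, and let the $c_p\in\mathbb F_p^\times$ be independent and uniform. Define*
$$Z(c)=\mathbb E_\gamma\big[\varphi(D)\,\mathbf 1\{\gamma\text{ fits }c\}\big],$$
*where $\gamma$ is a uniform candidate. Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le4L^{21}v^{-3}$.*

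A *matching step* chooses a fitting candidate with probability proportional to $\varphi(D)$, and deletes $p_1,\dots,p_u$ from the rows. It fails if no candidate fits.

**Lemma 4.5.** *Start with rows of size $w$ and independent uniform nonzero residues. With probability at least $1-wL^{11}v^{-3/2}$, repeated matching steps reduce the rows to size $v$ without failing.*

The remaining denominator is small enough for a variant of the classical binary remainder method (see Eppstein, 1995).

**Lemma 4.6.** *Let $h\ge1$ be an integer and $1\le Y\le2^h$. Let $y$ be a rational whose reduced denominator $R$ has no prime-power divisor above $Y$, and suppose $2^{-h}\log_2R\le y<1$. Then $y$ is a sum of at most $2\log_2R+h$ distinct unit fractions. Each of their denominators is at most $2^hY$ and is divisible by at most one odd prime.*

Appendices A, B and C prove these lemmas. Algorithm 1 combines them.

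> **Algorithm 1. Residue matching**
>
> 1. Choose $A$ uniformly among the $T^{w+1}$ largest integers strictly below $Qa$.
> 2. Compute $c_p=\operatorname{res}_p(A/Q)$ for every prime $p\mid Q$.
> 3. In each block, perform matching steps until the rows have size $v$. Schedule a spike at the time $t$ of each chosen candidate.
> 4. Subtract the scheduled terms $1/t$ from $A/Q$. Schedule further spikes for the remainder by Lemma 4.6.

Appendix D shows that the algorithm succeeds with probability at least $1/2$. Each step has at most $(2P)^N\le T$ candidates, so given $\lceil Qa\rceil$ the running time is polynomial in $T$.

### 4.3. Optimal Precision for Typical Activations

For $k=\lfloor T^\alpha\rfloor$ with small fixed $\alpha$, Theorem 4.1 is within a factor $1-O(\alpha)$ of the counting exponent. Letting $Q$ depend on $a$ removes this loss for most activations.

**Theorem 4.7.** *Fix $0<\alpha<1/2$, and let $k=\lfloor T^\alpha\rfloor$ and $n=\theta=1$. If $a$ is uniform on $[-1,1]$, then as $T\to\infty$,*
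$$\frac{\log(1/\operatorname{err}_{T,k}(a))}{k\log(T/k)}\longrightarrow1\quad\text{in probability.}$$

The proof is in Appendix E.

### 4.4. Conversion of Networks

Consider a network $F_d\circ\dots\circ F_0$, with a layer of identity spiking neurons inserted between consecutive maps. The linear layers and graded units of Huang et al. are designed to act exactly on encoded values, and we take this as our model. Thus spiking layer $l$ has encoded input $F_{l-1}(r^{l-1}[t])$, the vector $r^0[t]$ is the static input, and the output is $F_d(r^d[T])$.

**Theorem 4.8.** *Fix locally Lipschitz maps $F_0,\dots,F_d$ between Euclidean spaces and a compact input set, and let $k$ be sparse. There are thresholds $\theta^l$ and causal firing rules, depending on $T$ and $k$, such that each neuron of layer $l$ emits at most $k$ spikes $\pm\theta^l$ and the output error at time $T$ is uniformly at most $T^{-(1-o(1))k}$.*

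The proof is in Appendix F. By (2), the exponent cannot be improved even for the identity on $[-1,1]$ computed by one neuron.

## 5. Comparison with Previous Results

Table 1 lists the limit of $\log(1/\text{error})/(k\log T)$ guaranteed by each method, together with the largest value allowed by (2).

**Table 1.** Precision exponents for one neuron with fixed thresholds.

| Method | Budget $k$ | Activations | Exponent | Counting limit |
|---|---|---|---|---|
| Huang et al. (2025) | sparse | worst case | $0$ | $1$ |
| From Martin (2000) | sparse | all of $[1/2,1]$ | $0$ | $1$ |
| From Martin (2000) | $T^{1/4-o(1)}$ | all of $[1/2,1]$ | $1/8$ | $3/4$ |
| **Corollary 4.2** | sparse | all of $[-1,1]$ | $1$ | $1$ |
| **Theorem 4.7** | $T^\alpha$, $0<\alpha<1/2$ | most of $[-1,1]$ | $1-\alpha$ | $1-\alpha$ |

## 6. Conclusion

For sparse budgets, static inputs and a known deadline, differential coding is as precise as any spike code, to leading order in the number of bits. Changing the firing rule takes the error from $\Omega(1/T)$ to $T^{-(1+o(1))k}$. Neither another decoder nor $T^{o(1)}$ additional thresholds can improve that exponent.

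The results have limitations. The firing rule manipulates integers of $O(k\log T)$ bits and is not an integrate-and-fire mechanism. Its constants make it irrelevant at the latencies used in practice. We do not determine the exact worst-case exponent for $k=T^\alpha$, or for polylogarithmic $k$. Some lower restriction on $k$ is necessary: for fixed $k,n,\theta$, the values representable at any deadline form a countable compact set, so $E(T,k)$ does not tend to zero.

## A. Proof of Lemma 4.4

**Step 1: Distribution of the cofactor.** Let $g$ be a product of $j$ distinct primes in $(P,2P]$, and let $\rho$ be a reduced class modulo $g$. All factors of $m$ are at most $w<P$, so they are coprime to $g$. We claim that, for a uniform candidate,
$$\varphi(g)\Pr(m\equiv\rho\bmod g)\le\kappa_j:=\begin{cases}1+v^{-3},&j\le2,\\(2P)^jv^{-\min(j,s)},&j\ge3.\end{cases}\tag{4}$$

The case $j=0$ is trivial. For $j=1,2$ we use the bound of Burgess (1963): for every $\eta>0$ and every nonprincipal character $\chi$ modulo $g$,
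$$\Big|\sum_{b\le w}\chi(b)\Big|\ll_\eta w^{1/2}g^{3/16+\eta}.$$
Take $\eta=0.001$. Since $w\ge P^{0.99}$ and $g\le4P^2$, we get $|\mathbb E\chi(b_i)|\ll P^{-0.118}$, and hence $|\mathbb E\chi(b_i)|\le P^{-1/10}$. Independence gives $|\mathbb E\chi(m)|\le P^{-6}$. By orthogonality of characters, the left side of (4) is at most $1+4P^{-4}\le1+v^{-3}$.

For $j\ge3$, put $i=\min(j,s)$ and condition on all factors of $m$ except $\ell_1,\dots,\ell_i$. The congruence determines $\ell_1\cdots\ell_i$ modulo $g$. This product is at most $w^i<g$, so it is determined as an integer. It determines each $\ell$, because the sets $H_1,\dots,H_s$ are disjoint. The probability is therefore at most $v^{-i}$, which proves (4).

**Step 2: Two moments.** A fixed candidate fits with probability $1/\varphi(D)$, so $\mathbb EZ=1$.

Let $\gamma,\gamma'$ be independent uniform candidates, and put $g=\gcd(D,D')$. Their requirements on $c$ are compatible exactly when $t/p\equiv t'/p\pmod p$ for all $p\mid g$. Equivalently,
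$$(D/g)\,m\equiv(D'/g)\,m'\pmod g.\tag{5}$$
In that case both fit with probability $\varphi(g)/(\varphi(D)\varphi(D'))$. Conditioning on $D,D',m'$ and applying (4) gives
$$\mathbb EZ^2=\mathbb E_{\gamma,\gamma'}\big[\varphi(g)\,\mathbf 1\{(5)\text{ holds}\}\big]\le\mathbb E\,\kappa_J,$$
where $J$ counts the rows in which $\gamma$ and $\gamma'$ choose the same prime.

**Step 3: Summation.** The variable $J$ is binomial with parameters $u$ and $1/z$, so $\Pr(J=j)\le\binom ujv^{-j}$. Separating the ranges $j\le2$, $3\le j\le s$ and $j>s$ gives
$$\mathbb E\,\kappa_J\le1+v^{-3}+\sum_{j\ge3}\Big(\frac{2Pu}{v^2}\Big)^j+v^{-s}\Big(1+\frac{2P}v\Big)^u.$$
By (3), $2Pu/v^2\le L^7/v\le1/2$, so the series is at most $2L^{21}v^{-3}$. The last term is at most $v^{-s}L^{6u}\le v^{-3}$. Hence $\mathbb EZ^2\le1+4L^{21}v^{-3}$. ∎

## B. Proof of Lemma 4.5

We compare each step with a planted distribution, a device familiar from random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008).

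Let $f(z)$ be the largest failure probability over all choices of rows of size $z$, when the residues are independent, uniform and nonzero. Then $f(v)=0$. Fix rows of size $z>v$. Let $\mu$ and $\nu$ be the uniform laws on such residue vectors and on candidates. Define
$$\Pi(c,\gamma)=\mu(c)\,\nu(\gamma)\,\varphi(D)\,\mathbf 1\{\gamma\text{ fits }c\}.$$
This is a probability law with $c$-marginal $Z(c)\mu(c)$. Given $c$, it chooses $\gamma$ exactly as a matching step does.

The actual first step applies the same rule to $c\sim\mu$, and returns a failure symbol when $Z(c)=0$. By Lemma 4.4, the total variation distance between the two joint laws is therefore
$$\tfrac12\,\mathbb E_\mu|Z-1|\le\tfrac12\sqrt{\operatorname{Var}Z}\le L^{11}v^{-3/2}.$$

Under $\Pi$, conditioning on $\gamma$ fixes the residues at $p_1,\dots,p_u$ and leaves all others independent, uniform and nonzero. The remaining steps then fail with probability at most $f(z-1)$. The conditional probability of failure is a $[0,1]$-valued function of $c$ and the outcome of the first step. It follows that
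$$f(z)\le L^{11}v^{-3/2}+f(z-1).$$
Summing over $v<z\le w$ proves the lemma. ∎

## C. Proof of Lemma 4.6

Let $q$ run over the odd prime powers exactly dividing $R$. The denominator of $q2^hy$ is coprime to $q$, so we can choose $0\le b_q<q$ with $b_q\equiv q2^hy\pmod q$. Then
$$y'=y-\sum_q\frac{b_q}{q2^h}$$
has no odd prime in its denominator. The power of $2$ in $R$ is at most $2^h$, so $y'\in2^{-h}\mathbb Z$. At most $\log_2R$ terms were subtracted, each smaller than $2^{-h}$. Hence $0\le y'<1$, and the binary expansion of $y'$ has at most $h$ terms $2^{-i}$, with $1\le i\le h$.

Expanding $b_q$ in binary writes $b_q/(q2^h)$ as a sum of at most $\lceil\log_2q\rceil\le2\log_2q$ distinct terms $1/(q2^i)$, with $1\le i\le h$. Terms from different expansions have denominators with different odd parts, so all terms are distinct. ∎

## D. Proof of Theorem 4.1

We analyze Algorithm 1.

**Step 1: Rounding error.** We have $Bw=(1-O(1/L))k$, $w+1=O(k/L)$ and $1/L=O(\Delta)$. By (3),
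$$0<a-\frac AQ\le\frac{T^{w+1}}{P^{uBw}}\le T^{-(1-O(\Delta))k}.\tag{6}$$
It suffices to represent $A/Q$ exactly.

**Step 2: All blocks succeed.** The product of the primes in one block is at most $(2P)^{uw}\le T^w$. Modulo this product, $A$ is within total variation distance $1/T$ of uniform. Since $c_p=A(Q/p)^{-1}\bmod p$, the Chinese remainder theorem shows that the residues of the block are within $1/T$ of being independent and uniform on the fields $\mathbb F_p$. Conditioning uniform residues to be nonzero changes their law by at most $uw/P$.

Apply Lemma 4.5 and a union bound over blocks, which needs no independence between them. The probability of any failure is at most
$$B\Big(\frac1T+\frac{uw}P+wL^{11}v^{-3/2}\Big)\le\frac BT+\frac1L+\frac{3L^{16}}{\sqrt k}<\frac12 .$$

**Step 3: The remainder.** Fix a successful run, and let $S_1$ be the set of chosen times. Different chosen candidates use disjoint sets of primes above $P$, so their times are distinct, and $|S_1|\le Bw$. Put
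$$y=\frac AQ-\sum_{t\in S_1}\frac1t.$$
A deleted prime $p$ divides exactly one chosen time, to the first power, and that candidate fits. Thus $\operatorname{res}_p(y)=0$.

Every cofactor $m$ divides $\operatorname{lcm}(1,\dots,w)^{61}$. The reduced denominator $R$ of $y$ therefore divides this number times the product of the $Buv$ undeleted primes. The prime number theorem gives $\log\operatorname{lcm}(1,\dots,w)\le1.04w$ for large $w$. Hence
$$\log R\le61\cdot1.04\,w+BvL\le66w,\qquad\log_2R\le96w\le k .$$
Every prime power dividing $R$ is at most $Y:=k^{61}$. Let $2^h$ be the largest power of two not exceeding $T/Y$. Then $Y\le2^h$, $2^{-h}\le2Y/T$ and $h\le w$.

By (6), $a-T^{-1}-kP^{-u}\le y<1$. By (3) and $k\le T^\Delta$,
$$T^{-1}+kP^{-u}+2k^{62}/T\le T^{-1+O(\Delta)}\le a$$
once $C$ is large enough. Thus $y\ge2k^{62}/T\ge2^{-h}\log_2R$. Lemma 4.6 gives $y=\sum_{t\in S_2}1/t$, where $S_2\subseteq\{1,\dots,T\}$ and $|S_2|\le193w$.

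**Step 4: Counting spikes.** Each element of $S_1$ is divisible by at least $u\ge2$ odd primes, so $S_1$ and $S_2$ are disjoint. Their union represents $A/Q$ and has at most $(B+193)w\le k-1$ elements. For $C$ large enough, (6) completes the proof. ∎

## E. Proof of Theorem 4.7

Taking $\delta=T^{-1}(2eT/k)^{-k}$ in (2) shows that the ratio is at most $1+o(1)$ with probability $1-o(1)$. For the other direction, by symmetry it suffices to consider $a\in[0,1]$.

We choose new parameters. Fix $0<\eta<\min(1/4,\,1/2-\alpha)$ and an integer $s>1/(2\alpha)$. Put
$$L=\log T,\quad P=T^{1/2-\eta},\quad w=T^{1/(2s)},\quad u=\lfloor(1-\eta)k\rfloor,\quad K=\Big\lfloor\frac P{2k\log P}\Big\rfloor .$$
Then $w=o(k)$, $k=o(P)$ and $K\to\infty$. Fix $u$ disjoint rows of $K$ primes in $(P,2P]$. Let $Q$ be the product of one independent uniform prime from each row.

**Step 1: Most residues can be cancelled by one spike.** Let $\mathcal M$ be the set of products of $s$ distinct odd primes not exceeding $w$. Then $\mathcal M\subseteq[1,\sqrt T]$ and $|\mathcal M|=T^{1/2-o(1)}$. The large sieve (Montgomery, 1978) states that, for any set of integers $\mathcal M\subseteq[1,M]$,
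$$\sum_{p\le X}p\sum_{\rho\bmod p}\Big(|\mathcal M\cap(\rho+p\mathbb Z)|-\frac{|\mathcal M|}p\Big)^2\le(M+X^2)|\mathcal M|.$$
Let $\beta_p$ be the fraction of classes modulo $p$ that avoid $\mathcal M$. These classes contribute $\beta_p|\mathcal M|^2$ to the left side, so
$$\sum_{p\le2P}\beta_p\le\frac{\sqrt T+4P^2}{|\mathcal M|}\le PT^{-\eta+o(1)}.$$

For an integer $A$, call $p\mid Q$ *missed* if no $m\in\mathcal M$ satisfies $\operatorname{res}_p(A/Q)=m^{-1}\bmod p$. For $A$ uniform modulo $Q$, this has probability $\beta_p$. Averaging also over $Q$, the expected number of missed primes is at most $K^{-1}\sum\beta_p\le kT^{-\eta+o(1)}$. Call $(Q,A)$ *bad* if more than $k/L^2$ primes are missed. By Markov's inequality, this has probability $o(1)$.

**Step 2: Most activations are near a pair that is not bad.** We use an overlap estimate in the manner of Duffin & Schaeffer (1941). Let $\|\cdot\|$ denote distance to the nearest integer. Put
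$$\psi=T(2/K)^u<\tfrac12,\qquad G(a)=\Pr_Q(\|Qa\|\le\psi),$$
so that $\int_0^1G=2\psi$.

For two values $Q=gq$ and $Q'=gq'$ with $\gcd(q,q')=1$, we claim
$$\operatorname{meas}\{a\in[0,1]:\|Qa\|\le\psi,\ \|Q'a\|\le\psi\}\le4\psi^2+\frac{2\psi}q.\tag{7}$$
Multiplication by $g$ preserves measure modulo $1$, so we may assume $g=1$. Write $a=(i+\xi)/q$, with $i$ taken modulo $q$ and $|\xi|\le\psi$. For fixed $\xi$, the $q$ points $q'a$ are equally spaced modulo $1$, so at most $2\psi q+1$ of them satisfy $\|q'a\|\le\psi$. Integrating against $d\xi/q$ proves (7).

For independent $Q,Q'$, the number $q$ is the product of the primes of $Q$ in the rows where the two choices differ. Hence
$$\mathbb E[1/q]\le(1/K+1/P)^u\le\psi/T .$$
By (7), $G$ has variance at most $2\psi^2/T$. Chebyshev's inequality gives $G\ge\psi$ outside a set of measure $2/T$.

Let $G_{\rm bad}(a)$ be the probability that $\|Qa\|\le\psi$ and $(Q,A)$ is bad, where $A$ is the integer nearest to $Qa$. By Step 1, $\int_0^1G_{\rm bad}=o(\psi)$. Thus $G_{\rm bad}<\psi\le G$ outside a set of measure $o(1)$. Each remaining $a$ has a pair $(Q,A)$ that is not bad and satisfies
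$$\Big|a-\frac AQ\Big|\le T\Big(\frac2{KP}\Big)^u=T^{-((1-\eta)(1-\alpha-2\eta)+o(1))k}.\tag{8}$$

**Step 3: Exact representation.** For each $p\mid Q$ that is not missed, subtract from $A/Q$ a term $1/(pm)$, with $m\in\mathcal M$, that has the same residue at $p$. These times are distinct and at most $2P\sqrt T\le T$. Each is divisible by at least two odd primes. The terms sum to at most $k/P=o(1)$.

The remainder $y$ has a squarefree denominator $R$, composed of missed primes and primes not exceeding $w$. Therefore
$$\log R\le O(w)+(k/L^2)\log2P=o(k).$$
Take $Y=2P$ and $2^h\in[2P,4P)$. The hypothesis of Lemma 4.6 holds unless $a$ is within $o(1)$ of $0$ or $1$. The lemma represents $y$ by $o(k)$ further times, each at most $8P^2\le T$ and different from the earlier times.

In total there are at most $u+o(k)\le k$ spikes, so (8) bounds $\operatorname{err}_{T,k}(a)$ outside a set of measure $o(1)$. Since $\eta$ can be arbitrarily small and $\log(T/k)\sim(1-\alpha)\log T$, the theorem follows. ∎

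## F. Proof of Theorem 4.8

The layers fire in consecutive windows. This is possible because the value in (1) stays constant while a neuron is silent.

Let $\varepsilon=C\Delta\to0$, and put
$$T_l=\lfloor T^{1-4(d-l)\varepsilon}\rfloor\qquad(0\le l\le d).$$
For large $T$ we have $T_l\ge\sqrt T$, so Theorem 4.1 applies at deadline $T_l$ with its parameter at most $2\varepsilon$. Since $T^\varepsilon\ge k\to\infty$, we also have, for $l\ge1$,
$$T_l^{1-2\varepsilon}\ge\tfrac12T^{2\varepsilon}\,T_{l-1}\ge6T_{l-1}.\tag{9}$$

Let $M\ge1$ bound the modulus of every ANN activation on the input set. For layer $l$, set $\tau=3T_{l-1}$ and $\theta^l=2M\tau$. Each neuron reads its encoded input at time $T_{l-1}$ and clips it to a value $y\in[-M,M]$. By (9),
$$a:=\frac1\tau+\frac y{\theta^l}\in\Big[\frac1{2\tau},\frac3{2\tau}\Big]\subseteq[T_l^{-1+2\varepsilon},1].$$
Take $S$ from Theorem 4.1 at deadline $T_l$. Every $t\in S$ satisfies $t>1/a\ge2T_{l-1}$. The neuron emits $+\theta^l$ at the times in $S$ and $-\theta^l$ at time $\tau$, omitting both spikes at $\tau$ if $\tau\in S$.

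This uses at most $k$ spikes, all in $(T_{l-1},T_l]$, so the rule is causal. From time $T_l$ on, the encoded output is constant and differs from $y$ by at most
$$\theta^l\,T_l^{-(1-2\varepsilon)k}\le T^{-(1-o(1))k}.$$

Each layer therefore reads the final values of the preceding one. Clipping does not increase the distance to the true activation, and each $F_l$ is Lipschitz on bounded sets. By induction over the fixed number of layers, the output error at time $T_d=T$ is at most a constant times $T^{-(1-o(1))k}$. The constant is absorbed in the exponent. ∎
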